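# The Converse of Conservation: Sharp Additivity Certificates from the GRALIS Completeness Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

GRALIS [1] averages Integrated Gradients over coalitions, using Shapley weights and a Gaussian locality kernel. Its attributions sum to the change in output when the model is additive, and in general they leave a residual. We ask the converse question. If the residual is at most $\varepsilon$ for every input and baseline, how far can the model be, in the uniform norm, from a sum of one-feature functions?

For $n$ features with $q\le\infty$ values each, put $m=\min(n,q)$. Four theorems give the answer.

- **(T1)** The Kalton–Roberts theorem on approximate modularity extends to arbitrary alphabets, with optimal constant $\Theta(\log m)$.
- **(T2)** With the uniform kernel, the worst-case distance is $(6/\pi^2+o(1))\,\varepsilon\ln m$.
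- **(T3)** For categorical features and bandwidth $\sigma$, it has order $\varepsilon\,(1+\ln m/\ln(2+\beta))$, where $\beta=n(1-e^{-1/(2\sigma^2)})$. Any fixed bandwidth therefore gives a dimension-free certificate.
- **(T4)** With the uniform kernel and one baseline, the worst-case distance is $\Theta(n\varepsilon)$. No family of $e^{o(n)}$ baselines gives a dimension-free bound, even for binary features.

## 1 Introduction

Shapley values and Integrated Gradients [2] are complete on every model, so their totals say nothing about the model's structure. GRALIS is different. Fanale [1] shows that, for multilinear models and the uniform kernel, it credits an interaction of order $d$ with only $1/d$ of its value. That work treats the resulting deficit as a cost of the construction.

The deficit can also be read as a measurement of non-additivity, and it is natural to ask what a small reading proves. The formula in [1] does not settle this. It is a signed sum of exponentially many interaction terms, which may cancel. Moreover, a model can have uniformly weak interactions between all groups of features and still be far from additive. This paper determines how far.

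**Contributions.**

1. **Approximate modularity over any alphabet.** Small group interactions imply closeness to an additive model, with the optimal loss $\log\min(n,q)$ (Theorem 1).
2. **The exact leading constant for GRALIS.** It is $6/\pi^2$, and it is the same for discrete and continuous features (Theorem 2).
3. **A benefit of the locality kernel.** The kernel obstructs completeness in [1], but it strengthens the converse. For categorical features we find the order of the gain at every bandwidth (Theorem 3).
4. **The role of the baseline.** The hypothesis over all baselines cannot be replaced by one over a small family (Theorem 4).

**Paper organization.** Section 2 reviews earlier work. Section 3 develops the tools and the four theorems. Section 4 compares the bounds, and Section 5 concludes. Appendix A contains the two longer proofs.

## 2 Background and Related Work

### 2.1 Completeness and Additivity

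Fanale [1] passes from properties of the model to the completeness error. Kůr et al. [3] go in the same direction, bounding additivity error by curvature for concept attributions. Günther et al. [4] prove a converse of another kind: approximate invariance of every individual SHAP value implies approximate additivity in mean square. Our hypothesis concerns only the sum of the attributions, and our conclusion is uniform.

### 2.2 Positioning Relative to Stability Theorems

The closest results are in approximation theory. Kalton and Roberts [5] proved that an approximately modular set function is close to a modular one, with a constant independent of $n$. Feige, Feldman and Talgam-Cohen [6] obtained the constant $12.65$; see also [7]. These results concern $q=2$.

Brudnyi and Kalton [8] bound the error of affine approximation on any $d$-dimensional convex body by $\frac12\log_2d+\frac54$ times the largest second difference. Applied to the multilinear extension of a model, this gives a loss of order $\log(nq)$. That bound grows with $n$ for a fixed alphabet and is void for continuous features. Theorem 1 removes both defects. To our knowledge, neither its statement nor the converse question for GRALIS has appeared before.

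Several techniques are borrowed:

- The regrouping argument in Lemma A.1 is that of [5], with concentrator graphs as in Pippenger [9]. We adapt it from sets to edits of strings.
- Entropy as a nearly affine function goes back to Ribe [10]. Subtracting two entropies to double a lower bound appears in [8].
- The stick-breaking fixed point is Sethuraman's [11]; see also Gnedin and Pitman [12].
- Coupling a recombined population to a product law through distinct ancestors follows Rabani, Rabinovich and Sinclair [13].

The link that makes these tools apply is that the GRALIS residual bounds the effect of one generation of a particular random recombination. That recombination has entropy $\pi^2/6$ per generation.

## 3 The Residual as a Certificate

### 3.1 Definitions and Notation

Let $X=X_1\times\dots\times X_n$, where $n\ge2$ and each $X_i\subseteq\mathbb R^{d_i}$ has $q\in\{2,3,\dots,\infty\}$ elements. Put $m=\min(n,q)$. A model is a $C^1$ function $F$ on the ambient space. On a finite $X$, every function is the restriction of a model.

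For an input $x$ and a baseline $x'$, let $x_S$ agree with $x$ on $S$ and with $x'$ elsewhere.

**Definition 3.1 (GRALIS [1] and its residual).** Fix $\sigma\in(0,\infty]$ and put
$$
a(S)=\frac{|S|!\,(n-|S|-1)!}{n!}\,e^{-\|x_S-x'\|^2/(2\sigma^2)},\qquad Z_i=\sum_{S\not\ni i}a(S).
$$
The attribution of feature $i$ is
$$
\phi_i=\frac1{Z_i}\sum_{S\not\ni i}a(S)\int_0^1\big\langle x_i-x_i',\ \nabla_iF\big(x'+\alpha(x_{S\cup\{i\}}-x')\big)\big\rangle\,d\alpha .
$$
The residual is $R_\sigma(x,x')=F(x)-F(x')-\sum_i\phi_i$. The case $\sigma=\infty$ is the uniform kernel.

**Definition 3.2 (Three measures of non-additivity).** With $x,x'$ ranging over $X$ and the $f_i:X_i\to\mathbb R$ arbitrary, set
$$
\rho_\sigma(F)=\sup_{x,x'}|R_\sigma(x,x')|,\qquad
D(F)=\inf_{f_1,\dots,f_n}\sup_x\Big|F(x)-\sum_if_i(x_i)\Big|,
$$
$$
\omega(F)=\sup_{x,x',S}\big|F(x)+F(x')-F(x_S)-F(x_{S^c})\big|.
$$
The *certificate constant* $K_\sigma(X)$ is the least $K$ such that $D(F)\le K\rho_\sigma(F)$ for every model.

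We call the expression inside $\omega$ a *rectangle difference*. It measures how much the effect of changing a group of features depends on the remaining features. Clearly $\omega\le4D$.

**Lemma 3.3 (Standard reductions).**

(i) $D(F)$ is the supremum of its values on finite subproducts of $X$.

(ii) For finite $X$, $D(F)=\frac12\max(\mathbb E_\mu F-\mathbb E_{\mu'}F)$, where $\mu,\mu'$ range over laws with the same one-feature marginals.

*Proof.* (i) Suppose the supremum is $d<\infty$. In the compact space $\prod_x[F(x)-d,F(x)+d]$, the functions that are additive on a given finite subproduct form a nonempty closed set. These sets have the finite intersection property. A function $G$ in all of them satisfies $G(x)=G(x')+\sum_i(G(x_{\{i\}})-G(x'))$, so it is additive.

(ii) By duality, $D(F)$ is the largest integral of $F$ against a signed measure of norm one that annihilates additive functions. The positive and negative parts of such a measure have mass $\frac12$ and equal marginals. Compare [8, Proposition 3.2]. ∎

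Fix a pair $x,x'$ that differs on a set $I$ of $h\ge1$ features. Define
$$
\psi(t)=\mathbb E F(x_T)-\Big(1-\frac th\Big)F(x')-\frac thF(x),
$$
where $T$ is a uniform $t$-subset of $I$. Define also
$$
g_{x,x'}(u)=\mathbb EF(x_S)-(1-u)F(x')-uF(x),
$$
where $S$ contains each feature independently with probability $u$. We call this $x_S$ the *$u$-mixture* of the pair. Thus $\psi(0)=\psi(h)=0$ and $g(u)=\mathbb E\,\psi(\mathrm{Bin}(h,u))$.

The pair is *regular* if $e^{-\|x_i-x_i'\|^2/(2\sigma^2)}$ has a common value $r$ for all $i\in I$. When $\sigma=\infty$, every pair is regular with $r=1$. Write $W_\ell=1+r+\dots+r^{\ell-1}$.

**Lemma 3.4 (Residual formula).** For a regular pair,
$$
R_\sigma(x,x')=-\frac h{W_h}\sum_{t=1}^hr^{t-1}\frac{\psi(t)}t. \tag{1}
$$
In particular, for every pair,
$$
R_\infty(x,x')=-\int_0^1g_{x,x'}(u)\,\frac{du}u. \tag{2}
$$

*Proof.* Features outside $I$ receive zero attribution and affect neither the paths nor the kernel. The Shapley weights are the law of the predecessor set in a uniform ordering, and such an ordering restricts to a uniform ordering of $I$. We may therefore take $I$ as the feature set, which gives $Z_i=W_h/h$.

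Group the terms of $\sum_i\phi_i$ by $T=S\cup\{i\}$. If $|T|=t$, these terms share the weight $r^{t-1}/(t\binom ht)$ and the segment from $x'$ to $x_T$. Their integrals sum to $F(x_T)-F(x')$. The average of this difference over $T$ is $\psi(t)+\frac th(F(x)-F(x'))$, which gives (1).

Equation (2) follows from $\int_0^1\binom htu^{t-1}(1-u)^{h-t}du=1/t$. ∎

This lemma only regroups the within-coalition identity of [1]. At $r=1$, the total attribution is the Hart–Mas-Colell potential [14] of the coalition game. As a check, the toy model of [1] has $g(u)=5(u^2-u)$, so (2) gives $5/2$, the reported deficit $11-8.5$.

The terms in (1) may cancel for one input. They cannot do so for all intermediate inputs at once.

**Lemma 3.5 (No hidden cancellation).** Let $\rho=\rho_\sigma(F)$. For every regular pair, $|\psi|\le2\rho$ and $|g|\le2\rho$, and all its rectangle differences are at most $8\rho$ in absolute value.

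*Proof.* Put $A_\ell=W_\ell^{-1}\sum_{t=1}^\ell r^{t-1}\psi(t)/t$. Apply (1) to the pair $(x_T,x')$ and average over $\ell$-subsets $T$ of $I$. The function $\psi$ of that pair averages to $\psi(t)-\frac t\ell\psi(\ell)$. Hence
$$
|\psi(\ell)-\ell A_\ell|\le\rho\qquad(1\le\ell\le h).
$$
For $\ell\ge2$, the definition of $A_\ell$ gives
$$
W_{\ell-1}(A_\ell-A_{\ell-1})=r^{\ell-1}\big(\psi(\ell)/\ell-A_\ell\big).
$$
Since $W_{\ell-1}\ge(\ell-1)r^{\ell-1}$, we obtain $|A_\ell-A_{\ell-1}|\le\rho/(\ell(\ell-1))$. Also $|A_h|\le\rho/h$. Telescoping yields
$$
|A_\ell|\le\rho/\ell. \tag{3}
$$
Therefore $|\psi|\le2\rho$, and so $|g|\le2\rho$.

The regular pairs $(x,x')$ and $(x_S,x_{S^c})$ have $\frac12$-mixtures with the same law. Both $F(x)+F(x')$ and $F(x_S)+F(x_{S^c})$ are thus within $4\rho$ of twice the mean of $F$ under that law. ∎

The logarithmic upper bounds all come from the next proposition.

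**Proposition 3.6 (Recombination bound).** Let $X$ be a finite product with $|X_i|\le q$. Let $U$ be a random variable in $(0,1]$ such that
$$
|\mathbb E\,g_{x,x'}(U)|\le\varepsilon\,\mathbb EU\qquad\text{for all }x,x'\in X. \tag{4}
$$
For $s>0$ put
$$
\gamma_s=\frac{\mathbb EU^{1+s}}{1-\mathbb E(1-U)^{1+s}}.
$$
Then for every integer $p\ge1$ and every $\tau>0$,
$$
(1-9\sqrt\delta)\,D(F)\le p\,\varepsilon+3\,\omega(F),\qquad\text{where }\delta=\tau^{-s}\gamma_s^{\,p}+\sqrt{m\tau}. \tag{5}
$$
In particular, if $\gamma_1<1$, then
$$
D(F)\le2\varepsilon\Big\lceil\frac{\ln m+20}{\ln(1/\gamma_1)}\Big\rceil+6\,\omega(F). \tag{6}
$$

*Proof idea.* Start from any law on $X$ and repeatedly recombine independent samples, using stick-breaking weights built from $U$. Each generation preserves the marginals and changes the mean of $F$ by at most $\varepsilon$. After $p$ generations, a sample can be turned into one from the product law by changing each feature with probability at most $\delta$. A concentrator argument bounds the effect of these last changes independently of $n$. The full proof is in Appendix A.1.

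The logarithmic lower bounds all come from one function. For $y\in\mathbb Z_k^n$, let $\hat y$ be the empirical distribution of its letters, and let $H(y)$ be the entropy of $\hat y$ in nats. Put $\eta(u)=-u\ln u-(1-u)\ln(1-u)$.

**Lemma 3.7 (Empirical entropy).** Let $k\le n$.

(i) Suppose a random set $S$ contains each feature where $x,x'$ differ with probability $u$. Then
$$
-\eta(u)\le\mathbb EH(x_S)-(1-u)H(x')-uH(x)\le\eta(u).
$$
If the inclusions are independent, the middle expression is also at least $-k/n$.

(ii) Let $c_i=i\bmod k$ and $G(y)=H(y)-H(y+c)$. Then $D(H)\ge\frac12\ln(k/2)$ and $D(G)\ge\ln(k/2)$.

*Proof.* (i) We may assume that $S$ contains only features where $x,x'$ differ. Choose an index $j$ uniformly and independently of $S$, and let $A=(x_S)_j$. The law of $A$ is $\lambda=(1-u)\hat x'+u\hat x$. In terms of Shannon entropy and mutual information,
$$
\mathbb EH(x_S)=\mathsf H(A\mid S)=\mathsf H(\lambda)-\mathsf I(A;S).
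$$
The usual bounds for the entropy of a mixture give
$$
0\le\mathsf H(\lambda)-(1-u)H(x')-uH(x)\le\eta(u).
$$
Since $A$ is determined by $j$ and $\mathbf 1_{j\in S}$, we have $0\le\mathsf I(A;S)\le\mathsf H(\mathbf 1_{j\in S}\mid j)\le\eta(u)$.

For independent inclusions, bounding relative entropy by $\chi^2$-divergence gives
$$
\mathsf I(A;S)\le\sum_{a:\lambda_a>0}\frac{\operatorname{Var}(\widehat{x_S}(a))}{\lambda_a}\le\frac kn.
$$

(ii) Each letter occurs in $c$ at most $2n/k$ times, so $H(c)\ge\ln(k/2)$. For uniform $a\in\mathbb Z_k$, the strings $a\mathbf 1$ and $a\mathbf 1-c$ have the same marginals. On them, $H$ takes the values $0$ and $H(c)$, while $G$ takes the values $-H(c)$ and $H(c)$. Apply Lemma 3.3. ∎

### 3.2 Theorem 1: Approximate Modularity over Any Alphabet

**Theorem 1.** Every function $F:X\to\mathbb R$ satisfies
$$
D(F)\le(2\ln m+45)\,\omega(F).
$$
The factor cannot be replaced by anything smaller than $\frac14\log_2(m/2)$.

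*Proof.* By Lemma 3.3, it suffices to prove the upper bound on finite subproducts. Take $U\equiv\frac12$. Averaging rectangle differences over $S$ gives $|g(\frac12)|\le\omega/2$, so (4) holds with $\varepsilon=\omega$. Here $\gamma_1=\frac13$, and (6) gives the claim.

For the lower bound, map each $X_i$ onto $\mathbb Z_m$ and take $F=H$. The pairs $(x,x')$ and $(x_S,x_{S^c})$ have the same average empirical distribution $\lambda$. Both $H(x)+H(x')$ and $H(x_S)+H(x_{S^c})$ therefore lie in $[2\mathsf H(\lambda)-2\ln2,\ 2\mathsf H(\lambda)]$. So $\omega(H)\le2\ln2$, while $D(H)\ge\frac12\ln(m/2)$. ∎

### 3.3 Theorem 2: The Sharp Constant for the Uniform Kernel

**Theorem 2.** For every $X$, we have $K_\infty(X)\le16\ln m+360$. As $m\to\infty$, uniformly in $X$,
$$
K_\infty(X)=\frac6{\pi^2}\ln m+O\big(\sqrt{\ln m\,\ln\ln m}\big).
$$

*Proof.* Lemma 3.5 gives $\omega\le8\rho_\infty$, so the first claim follows from Theorem 1. Write $\Lambda=\ln m$.

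*Upper bound.* Restrict to a finite subproduct. Let $U$ have density proportional to $1/u$ on $[\alpha,1]$, and let $\alpha\downarrow0$. By (2),
$$
\frac{\mathbb Eg(U)}{\mathbb EU}=\frac1{1-\alpha}\int_\alpha^1g(u)\frac{du}u\longrightarrow-R_\infty(x,x')
$$
for each of the finitely many pairs. Passing to the limit, (5) holds with $\varepsilon=\rho_\infty$ and
$$
\frac1{\gamma_s}=(1+s)\int_0^1\frac{1-(1-u)^{1+s}}u\,du=(1+s)\sum_{j\ge1}\Big(\frac1j-\frac1{j+1+s}\Big).
$$
The series equals $1+(\pi^2/6-1)s+O(s^2)$. Hence
$$
\ln(1/\gamma_s)=\frac{\pi^2}6s+O(s^2).
$$

Choose $s=\sqrt{\ln\Lambda/\Lambda}$ and $\tau=1/(m\Lambda^4)$. Let $p$ be the least integer with $\gamma_s^{\,p}\le\tau^s\Lambda^{-2}$. Then $\delta\le2\Lambda^{-2}$, and
$$
p\le1+\frac{s(\Lambda+4\ln\Lambda)+2\ln\Lambda}{\ln(1/\gamma_s)}=\frac6{\pi^2}\Lambda+O(\sqrt{\Lambda\ln\Lambda}).
$$
Now (5) gives $D\le(1+O(1/\Lambda))(p+24)\rho_\infty$, as required.

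*Lower bound.* Take $k=\lceil m/\Lambda^2\rceil$ and the function $G$ of Lemma 3.7. Each of its two entropy terms has $g(u)\in[-\min(\eta(u),k/n),\ \eta(u)]$. So for $G$,
$$
|g(u)|\le\eta(u)+\sqrt{\eta(u)\,k/n}.
$$
We have $\int_0^1\eta(u)\,du/u=\pi^2/6$ and $\int_0^1\sqrt{\eta(u)}\,du/u<\infty$. Therefore
$$
\int_0^1|g(u)|\,\frac{du}u\le\frac{\pi^2}6+O(1/\Lambda),\qquad D(G)\ge\Lambda-2\ln\Lambda-\ln2 .
$$

To transfer $G$ to $X$, choose smooth maps $\chi_i$ from $\mathbb R^{d_i}$ to the probability laws on $\mathbb Z_k$, each attaining every point mass on $X_i$. Put $F(x)=\mathbb EG(Y)$, where the $Y_i\sim\chi_i(x_i)$ are independent. This model is smooth and restricts to $G$ on a subproduct, so $D(F)\ge D(G)$. Each of its functions $g$ is an average of those of $G$. By (2), $\rho_\infty(F)\le\pi^2/6+O(1/\Lambda)$. ∎

The bound in terms of $q$ alone gives a dimension-free statement for continuous features.

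**Corollary 3.8 (Lipschitz models).** Let $X=[0,1]^n$. Suppose $F$ is $L$-Lipschitz for the maximum norm and $\rho_\infty(F)\le\varepsilon$. As $L/\varepsilon\to\infty$, uniformly in $n$,
$$
D(F)\le\big(6/\pi^2+o(1)\big)\,\varepsilon\ln(L/\varepsilon).
$$

*Proof.* Round each coordinate to the nearest midpoint of $q=\lceil L/\varepsilon\rceil$ equal intervals. This changes $F$ by at most $\varepsilon/2$. Apply Theorem 2 on the grid, and compose the additive approximation with the rounding. ∎

**Remark 3.9 (Why the uniform norm is the hard case).** Let $F$ be bounded, with Hoeffding components $F_T$ under a product law. Averaging (2) over the baseline gives
$$
\mathbb E_{x'}R_\infty(x,x')=\sum_{|T|\ge2}(1-1/|T|)F_T(x).
$$
By orthogonality, the $L^2$ distance to additivity is at most $2\|R_\infty\|_{L^2}$. This argument needs independent features. Theorem 2 supplies one additive approximation that is valid under every input law.

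### 3.4 Theorem 3: The Effect of the Locality Kernel

**Theorem 3.** Let $\sigma\in(0,\infty]$.

(a) *Categorical features.* Suppose each $X_i$ consists of $q<\infty$ points at mutual distance $1$, as in a scaled one-hot encoding. Put $\beta=n(1-e^{-1/(2\sigma^2)})$. Then, up to absolute constant factors,
$$
K_\sigma(X)\asymp1+\frac{\ln m}{\ln(2+\beta)}.
$$

(b) *Image patches.* If every $X_i=[0,1]^d$ with $d\ge2$, then $K_\sigma(X)\le128\,(2\ln n+45)$.

*Proof of the lower bound in (a).* Every pair is regular, with $r=e^{-1/(2\sigma^2)}$. Map each $X_i$ onto $\mathbb Z_m$ and take $F=H$. Lemma 3.7 gives
$$
|\psi(t)|\le\eta(t/h)\le(t/h)\ln(eh/t).
$$
By (1), $|R_\sigma|\le\mathbb E\ln(eh/\mathbf t)$, where $\mathbb P(\mathbf t=t)=r^{t-1}/W_h$.

Since $\mathbb P(\mathbf t\le y)\le y/W_h$, the variable $\mathbf t$ stochastically dominates the uniform law on $[0,W_h]$. Thus $\mathbb E\ln\mathbf t\ge\ln W_h-1$. The inequality $r^h\le1/(1+h(1-r))$ gives $h/W_h\le1+\beta$. Hence
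$$
\rho_\sigma(H)\le2+\ln(1+\beta),\qquad D(H)\ge\tfrac12\ln(m/2).
$$

For the constant term, let $F$ indicate that the first two features take prescribed values. Then $D\ge\omega/4\ge\frac14$. For any pair, $\psi(t)$ is either zero or $\pm\big(\frac th-\frac{t(t-1)}{h(h-1)}\big)$. So $|\psi(t)|\le t/h$, and $\rho_\sigma\le1$ by (1). The two examples together give the lower bound. ∎

*Proof idea for the upper bound in (a).* Formula (1) probes mixtures with $u$ of order $1/\beta$, and recombination at that scale gains about $\ln\beta$ entropy per generation. The weights in (1) depend on the pair, whereas (4) needs one law for all pairs. A compound Poisson process converts the first kind of estimate into the second. The full proof is in Appendix A.2.

*Proof of (b).* Split the $d$ coordinates of a patch into blocks of size $b\in\{2,3\}$. Every point of $[0,1]^b$ is within $\sqrt b/2$ of the centre. The spheres of radius $\sqrt b/4$ about the point and about the centre therefore meet. The second sphere lies inside the cube.

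Combining the blocks, any patch can be joined to the centre of $[0,1]^d$ by two steps of length exactly $\sqrt d/4$. So there is a chain $x'=y^0,\dots,y^4=x$ in $X$ along which every feature moves by this distance at every step.

A rectangle difference of $(x,x')$ telescopes into sixteen rectangle differences on the grid of points that agree with $y^j$ on $S$ and with $y^l$ off $S$. Each belongs to a regular pair. Lemma 3.5 gives $\omega\le128\rho_\sigma$, and Theorem 1 completes the proof. ∎

**Remark 3.10 (Reading the bound).** In (a), $\beta\asymp n/(1+\sigma^2)$. The certificate constant is therefore $O(1/c)$ whenever $\sigma^2\le n^{1-c}$ with $0<c\le1$, for every alphabet. The full logarithm returns when $\sigma^2$ is of order $n$ or larger.

### 3.5 Theorem 4: Restricted Families of Baselines

For $\mathcal B\subseteq X$, let $\rho_{\mathcal B}(F)$ be the supremum of $|R_\infty(x,x')|$ over $x\in X$ and $x'\in\mathcal B$.

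**Theorem 4.**

(a) If $|\mathcal B|=1$, then $D\le n\rho_{\mathcal B}$. For binary features and even $n\ge4$, the factor cannot be smaller than $n/4$.

(b) Let $X=\{\pm1\}^n$, and suppose $a=\sqrt{2\ln(4|\mathcal B|)/n}\le1$. Then some model satisfies
$$
\rho_{\mathcal B}(F)\le2a\ln(5/a),\qquad D(F)\ge\tfrac12(1-n^{-1/2}).
$$
In particular, if $|\mathcal B|=e^{o(n)}$, the residual can tend to zero while $D(F)\ge\frac12-o(1)$.

*Proof.* (a) The proof of (3) uses only the baseline $x'$. Taking $\ell=1$ gives $|\psi(1)|\le\rho_{\mathcal B}$. The upper bound follows because
$$
h\,\psi(1)=\sum_i\big(F(x_{\{i\}})-F(x')\big)-\big(F(x)-F(x')\big).
$$

For the lower bound, identify an input with the set $S$ where it differs from the baseline. Fix signs $\xi_i$ that sum to zero. For $|S|\ge2$, let $c_S$ be the mean of $\xi_i\xi_j$ over distinct $i,j\in S$, and put $F(S)=|S|c_S/2$. Put $F(S)=0$ otherwise.

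For $|S|\ge2$ we have $\psi(1)=-c_S/2$ and $\psi(t)=0$ for $t\ge2$. Hence $\rho_{\mathcal B}\le\frac12$. Both sign classes have value $n/4$, while the full set has negative value. So $\omega\ge n/2$ and $D\ge n/8$.

(b) By Hoeffding's inequality and a union bound, some $\xi\in\{\pm1\}^n$ satisfies $|\langle\xi,x'\rangle|\le an$ for all $x'\in\mathcal B$. Put $F(x)=|\langle\xi,x\rangle|/n$ on $X$. Comparing the uniform laws on $\{\pm\xi\}$ and on $X$ gives the bound on $D$.

Let $Y$ be the $u$-mixture of a pair with $x'\in\mathcal B$. The absolute value of the mean of $\langle\xi,Y\rangle/n$ lies between $0$ and $2a$ below $(1-u)F(x')+uF(x)$. The quantity $\mathbb EF(Y)$ exceeds that absolute value by between $0$ and the standard deviation, which is at most $n^{-1/2}\le a$. Thus $|g(u)|\le2a$.

Also $|g(u)|\le3u$, since changing one feature changes $F$ by at most $2/n$. By (2),
$$
|R_\infty|\le\int_0^1\min(2a,3u)\frac{du}u\le2a\ln(5/a).\qquad∎
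$$

## 4 Summary and Comparison

The table lists the factor by which each hypothesis controls the distance to additivity.

| Hypothesis | Features | Factor | Source |
|---|---|---|---|
| Rectangle differences | binary | $O(1)$ | [5, 6] |
| Rectangle differences | $q<\infty$ values | $O(\log nq)$ | from [8] |
| Rectangle differences | arbitrary | $\Theta(\log m)$ | T1 |
| Residual, uniform kernel | arbitrary | $(6/\pi^2+o(1))\ln m$ | T2 |
| Residual, any bandwidth | categorical | $\Theta(1+\ln m/\ln(2+\beta))$ | T3 |
| Residual, any bandwidth | image patches | $O(\log n)$ | T3 |
| Residual, uniform kernel, one baseline | binary | $\Theta(n)$ | T4 |

## 5 Conclusions

In the settings above, GRALIS is uniformly close to complete only on models that are close to additive. With the uniform kernel, the loss in this implication is asymptotically $\ln\min(n,q)$ divided by $\pi^2/6$, the entropy per generation of the recombination that the method induces. For categorical features, a narrow kernel raises that entropy and can remove the dependence on dimension.

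**Limitations and future work.**

*Scope.* The results concern exact attributions and a supremum over inputs and baselines. A sampled residual, such as the empirical figure in [1], does not establish that hypothesis.

*Finite bandwidth.* Theorem 3(a) determines the order but not the leading constant, and Theorem 3(b) is only an upper bound. Scalar continuous features and patches of unequal size are covered only for the uniform kernel.

## Appendix A: Deferred Proofs

### A.1 Full Proof of Proposition 3.6

**Lemma A.1 (Rare changes).** Let $X$ be finite and $\delta>0$. Suppose $Y,Y'$ are jointly distributed in $X$, with $\mathbb P(Y_i\ne Y_i')\le\delta$ for every $i$. Then
$$
|\mathbb EF(Y)-\mathbb EF(Y')|\le9\sqrt\delta\,\|F\|_\infty+3\,\omega(F).
$$

*Proof.* Put $\theta=\sqrt{20\delta}$. If $\theta\ge1$ the claim is trivial, so assume $\theta<1$. Put $\alpha=\theta^2/16$, which exceeds $\delta$.

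By the law of large numbers, for large $M$ there are pairs $(y^j,y'^j)$, $j\le M$, with two properties. Each feature changes in at most $\alpha M$ of the pairs. The average of $F(y^j)-F(y'^j)$ tends to $\mathbb EF(Y)-\mathbb EF(Y')$ as $M\to\infty$.

*The graph.* Join each $j\le M$ to three independent uniform vertices of a set of size $L=\lceil\theta M\rceil$. The probability that some set of $v\le\alpha M$ left vertices has fewer than $v$ neighbours is at most
$$
\sum_{1\le v\le\alpha M}\binom Mv\binom Lv\Big(\frac vL\Big)^{3v}
\le\sum_{1\le v\le\alpha M}\Big(\frac{e^2Mv}{L^2}\Big)^v
\le\sum_{v\ge1}\Big(\frac{e^2}{16}\Big)^v<1 .
$$
Fix a graph with no such set. By Hall's theorem, for each feature $i$ the pairs in which it changes can be matched to distinct right vertices.

For an edge $(j,l)$, let $S_{jl}$ be the set of features whose matching sends $j$ to $l$. Associate with this edge the *edit* that changes the features in $S_{jl}$ from their values in $y'^j$ to their values in $y^j$. The effect of an edit on $F$ depends on the other features, but any two such effects differ by at most $\omega$.

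*Regrouping.* For fixed $j$, the sets $S_{jl}$ partition the changed features. Performing their edits in sequence from $y'^j$ has total effect $F(y^j)-F(y'^j)$.

For fixed $l$, the sets $S_{jl}$ are disjoint. Their edits can therefore also be performed in sequence, starting from any point that carries all their initial values. The total effect is at most $2\|F\|_\infty$ in absolute value.

There are at most $3M$ edits. Comparing the two groupings gives
$$
\Big|\sum_j\big(F(y^j)-F(y'^j)\big)\Big|\le2L\|F\|_\infty+3M\omega .
$$
Divide by $M$, let $M\to\infty$, and use $2\sqrt{20}<9$. ∎

*Proof of Proposition 3.6.* Subtracting an additive function changes none of $g$, $\omega$ and $D$. We may therefore assume $\|F\|_\infty=D$. Fix a law $\mu$ on $X$, and let $\bar\mu$ be the product of its marginals $\mu_i$.

Given a random probability sequence $w$, define a *mosaic* of $\mu$ as follows. Draw independent ancestors $y^j\sim\mu$, independently of $w$. Conditionally on these, draw labels $J_1,\dots,J_n$ independently from $w$. Put $Y_i=y_i^{J_i}$.

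*Step 1: one generation.* Let $U_1,U_2,\dots$ be independent copies of $U$, and put $w_j=U_j\prod_{l<j}(1-U_l)$. These weights sum to one almost surely. Summing a geometric series gives $\mathbb E\sum_jw_j^{1+s}=\gamma_s$. Let $\mathcal T\mu$ be the law of the resulting mosaic.

Each feature receives label $1$ with probability $U_1$. The other labels follow an independent copy of the same construction. So $\mathcal T\mu$ is the law of the $U$-mixture of an input $x\sim\mu$ and a baseline $x'\sim\mathcal T\mu$, with $U,x,x'$ independent. Consequently
$$
\mathbb E_{\mathcal T\mu}F=(1-\mathbb EU)\,\mathbb E_{\mathcal T\mu}F+\mathbb EU\;\mathbb E_\mu F+\mathbb E\,g_{x,x'}(U).
$$
By (4), $|\mathbb E_{\mathcal T\mu}F-\mathbb E_\mu F|\le\varepsilon$.

*Step 2: iteration.* After $p$ generations, the mean of $F$ has changed by at most $p\varepsilon$. A mosaic of independent mosaics is again a mosaic, with weights multiplied along lines of descent. Thus $\mathcal T^p\mu$ is the law of a mosaic $Y$ of $\mu$ whose weights satisfy
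$$
\mathbb E\sum_jw_j^{1+s}=\gamma_s^{\,p}.
$$
Let $b(w)$ be the total of the weights that exceed $\tau$. Then $\mathbb E\,b(w)\le\tau^{-s}\gamma_s^{\,p}$.

*Step 3: coupling to the product law.* Condition on $w$. We construct $Y'\sim\bar\mu$ with
$$
\mathbb P(Y_i\ne Y_i'\mid w)\le b(w)+\sqrt{m\tau}\qquad\text{for every }i.
$$

Suppose first that $m=n$. Set $Y_i'=Y_i$ if $J_i\notin\{J_1,\dots,J_{i-1}\}$. Otherwise draw $Y_i'$ afresh from $\mu_i$. Given the labels, the retained features come from distinct ancestors, so $Y'\sim\bar\mu$. The probability of redrawing feature $i$ is at most
$$
\sum_jw_j\min(1,nw_j)\le b(w)+\sqrt{n\tau}.
$$

Suppose now that $m=q$. Given the ancestors, the $Y_i$ are independent with laws $\hat\mu_i=\sum_jw_j\delta_{y_i^j}$. Couple each $\hat\mu_i$ maximally to $\mu_i$, independently across features. Then $Y'\sim\bar\mu$, and the probability of a change is $\mathbb E\,d_{\rm TV}(\hat\mu_i,\mu_i)$.

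In $\hat\mu_i-\mu_i=\sum_jw_j(\delta_{y_i^j}-\mu_i)$, the large weights contribute at most $b(w)$ to this distance. At a letter $a$, the remaining sum has mean zero and variance at most $\tau\mu_i(a)$. Its expected contribution is at most $\frac12\sum_a\sqrt{\tau\mu_i(a)}\le\sqrt{q\tau}$.

*Step 4: assembly.* Averaging over $w$ gives $\mathbb P(Y_i\ne Y_i')\le\delta$. By Step 2 and Lemma A.1,
$$
|\mathbb E_\mu F-\mathbb E_{\bar\mu}F|\le p\varepsilon+9\sqrt\delta\,D+3\omega .
$$
The two extremal laws in Lemma 3.3(ii) have the same $\bar\mu$. Hence $D$ is at most the right-hand side, which is (5).

For (6), take $s=1$, $\tau=1/(500^2m)$ and $p=\lceil(\ln m+20)/\ln(1/\gamma_1)\rceil$. Then $\delta\le500^2e^{-20}+1/500<1/324$, so $9\sqrt\delta<\frac12$. ∎

### A.2 Full Proof of the Upper Bound in Theorem 3(a)

Write $\rho=\rho_\sigma(F)$. All pairs are regular, so $\omega\le8\rho$. If $\beta\le128$, Theorem 1 suffices.

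Otherwise put $\kappa=\beta/8>16$ and $b=r/(1-r)$. Let $V$ be exponential with mean $1/\kappa$, and put $U=\min(V,1)$.

*Step 1: a generator bound.* Fix a pair with $h\ge n/8$, and extend $\psi$ by zero beyond $h$. For an integer $0\le a\le h/2$, put $\ell=h-a$. Apply (1) to the input $x$ and the baseline $x_T$, and average over $a$-subsets $T$ of $I$. The function $\psi$ of that pair averages to $\psi(a+t)-(1-t/\ell)\psi(a)$. Hence
$$
\Big|\psi(a)+\frac\ell{W_\ell}\sum_{t=1}^\ell r^{t-1}\frac{\psi(a+t)-\psi(a)}t\Big|\le\rho .
$$
Define
$$
\mathcal G\psi(a)=\sum_{t\ge1}\frac{r^t}t\big(\psi(a+t)-\psi(a)\big).
$$
We have $|\psi|\le2\rho$ and $rW_\ell\le b$. The terms with $t\le\ell$ therefore contribute at most $3\rho b/\ell$ in absolute value, and the others at most $2\rho b/\ell$. Thus
$$
|\mathcal G\psi(a)|\le10\rho b/h\qquad(a\le h/2). \tag{7}
$$

*Step 2: one law for all distant pairs.* Let $N$ be the compound Poisson process with generator $\mathcal G$, started at $0$. Then
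$$
\mathbb Ez^{N_1}=\frac{1-r}{1-rz}=\frac1{1+b(1-z)}.
$$
Let $J$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $h/(\kappa b)$. This mean is at least $1$ because $h(1-r)\ge\kappa$. Summing a geometric series gives
$$
\mathbb Ez^{N_J}=\frac1{1+(h/\kappa)(1-z)}.
$$
So $N_J$ has the law $\mathrm{Poisson}(hV)$.

Let $\zeta$ be the first time that $N$ exceeds $h/2$. Dynkin's formula and (7) give
$$
|\mathbb E\,\psi(N_{J\wedge\zeta})|\le(10\rho b/h)\,\mathbb EJ=10\rho/\kappa.
$$
By Markov's inequality, $\mathbb P(\zeta<J)\le\mathbb P(N_J>h/2)\le2/\kappa$. The oscillation of $\psi$ is at most $4\rho$, so $|\mathbb E\,\psi(N_J)|\le18\rho/\kappa$.

The Barbour–Hall inequality [15] gives $d_{\rm TV}(\mathrm{Bin}(h,v),\mathrm{Poisson}(hv))\le v$ for $0\le v\le1$. Using the trivial bound when $V>1$, the laws of $\mathrm{Bin}(h,U)$ and $N_J$ are within total variation $\mathbb EV=1/\kappa$. Therefore
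$$
|\mathbb E\,g_{x,x'}(U)|\le22\rho/\kappa\qquad\text{whenever }h\ge n/8. \tag{8}
$$

*Step 3: making all pairs distant.* Form $\tilde x$ by replacing each feature of $x$, independently with probability $\frac12$, by a uniform letter. Put $\tilde F(x)=\mathbb EF(\tilde x)$. Using the same noise at all four corners of a rectangle shows that $\omega(\tilde F)\le8\rho$.

The point $\tilde x$ is the $\frac12$-mixture of $x$ and a uniform point of $X$. By Lemma 3.5, $\tilde F$ is within $2\rho$ of $\frac12F$ plus a constant. Hence
$$
D(F)\le2D(\tilde F)+4\rho. \tag{9}
$$

For $\tilde F$, the function $g_{x,x'}$ equals the expectation of $g_{\tilde x,\tilde x'}$ for $F$, where the two noises are independent. The points $\tilde x,\tilde x'$ differ at each feature independently, with probability at least $\frac14$. By Chebyshev's inequality, they differ in fewer than $n/8$ features with probability at most $16/n\le2/\kappa$.

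On that event use $|g|\le2\rho$, and otherwise use (8). For $\tilde F$, this gives $|\mathbb E\,g_{x,x'}(U)|\le26\rho/\kappa$ for every pair.

*Step 4: assembly.* We have $\mathbb EU=(1-e^{-\kappa})/\kappa\ge1/(2\kappa)$. So $\tilde F$ satisfies (4) with $\varepsilon=52\rho$. Moreover,
$$
\gamma_1\le\frac{\mathbb EU^2}{\mathbb EU}\le\frac4\kappa=\frac{32}\beta.
$$
Combining (6) and (9),
$$
D(F)\le\Big(208\Big\lceil\frac{\ln m+20}{\ln(\beta/32)}\Big\rceil+100\Big)\rho .
$$
For $\beta>128$, this is the claimed bound. ∎
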